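# FREE EXPANSIONS OF INTERIOR POINTS OF THE ENTROPY CONE ARE P–REPRESENTABLE OVER ALL LARGE ALPHABETS

Claude

*Autonomous unpublished manuscript*

Keywords: Entropy function, Matroids, Probabilistic representations, Free expansion, Almost affine codes, Orthogonal arrays, Duality

## ABSTRACT

We prove that the free expansion of any integer point in the interior of the closed entropy cone is a matroid with an exact probabilistic representation over every sufficiently large alphabet. Consequently, the matroids representable over all but finitely many alphabet sizes generate, by grouping of elements, a dense part of the entropy cone. One of them violates the Ingleton inequality. Thus, for every sufficiently large prime $q$, representability over $q$ symbols does not imply linear representability over any field. Another one has a dual which is not even a limit of entropy functions.

## 1 INTRODUCTION

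Throughout, $N$ is a set of $n\ge1$ elements and $[m]=\{1,\dots,m\}$. The sign $\subset$ admits equality, and braces around singletons are omitted. All random variables have finitely many values. A system $\xi=(\xi_i)_{i\in N}$ has the entropy function $S\mapsto H(\xi_S)$. Let $\Gamma$ be the closure of the set of these functions in the space of real set functions vanishing at $\emptyset$. It is a convex cone (Zhang, Yeung (1997)), and we denote its interior by $\Gamma^\circ$.

**Definition 1.** *A p–representation of order $q\ge2$ of a matroid $(E,r)$ is a system $(Y_e)_{e\in E}$ with values in a $q$–element set such that $H(Y_A)=r(A)\log q$ for all $A\subset E$.*

Matúš (1992) proposed p–representable matroids as a tool for describing conditional independence. He built systems of random variables by grouping the elements of linear matroids, and asked whether duality preserves p–representability. The same objects describe ideal secret sharing (Brickell, Davenport (1991)) and almost affine codes (Simonis, Ashikhmin (1998)). Two questions decide the reach of this approach: how much of $\Gamma$ is obtained by grouping, and which orders are possible.

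The results on exact representations have suggested rigidity. The orders 2 and 3 force linearity over the corresponding field (Beimel, Chor (1994), Matúš (1999)), so a matroid representable in every order is regular. The orders 4 and 5 force linearity too (Kalantari, Khazaei (2026 a, b)). The non–Pappus matroid has a representation of order 9, but this one is multilinear, i.e. given by subspaces (Simonis, Ashikhmin (1998)). Abbe, Spirkl (2019) left open whether a prime order always forces linearity. Bamiloshin et al. (2021) record the question whether all p–representable matroids are multilinear.

Limits behave differently. Matúš (2007) proved that the free expansion of an integer point of $\Gamma$ is a limit of entropy functions. Using an example of Kaced (2018), Csirmaz (2021) deduced that such matroids are not closed under duality. Kapre (2026) obtained from them perfect secret sharing schemes with rates tending to one. These constructions do not give exact representations. For uniform matroids, exact representations are orthogonal arrays of index one, and these exist in all large orders (Chowla, Erdős, Straus (1960) for rank two; see Keevash (2018) for any rank).

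We extend this existence theorem to the free expansions of all integer points of $\Gamma^\circ$ (Theorem 1). No divisibility condition on the order is needed. It follows that the question of Abbe and Spirkl has a negative answer for all but finitely many primes, and that duality fails at every large order (section 9).

The proof has two parts. Random erasures make a marginal problem solvable, both in integers and with small relative error (section 3). This yields, for each prime separately, exact partial representations with freely adjustable colours (sections 4, 5). Then many primes are combined, every symbol omitting a few of them, to reach an arbitrary large order (sections 6, 7, 8).

Several ideas are borrowed. Random cones come from Gromov (2010). Lowering the index of a design by a linear inflation goes back to Wilson (1975) and Blanchard (1995). The additive sharing in section 5 is that of Ito, Saito, Nishizeki (1987).

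## 2 FREE EXPANSIONS AND LINKS

The functions $r_L(S)=\min\{1,|S\cap L|\}$, $\emptyset\ne L\subset N$, used for ascending relations by Matúš (1992), belong to $\Gamma$. By Möbius inversion they form a basis of the lattice of integer points, so $\Gamma^\circ\neq\emptyset$. A nonzero linear functional which is nonnegative on $\Gamma$ is positive on $\Gamma^\circ$. Hence every $h\in\Gamma^\circ$ is strictly increasing, and strictly submodular on pairs of incomparable sets.

**Definition 2.** *Let $h\in\Gamma$ be integer valued, let $E$ be a disjoint union of finite sets $E_i$, $i\in N$, and put $E_S=\bigcup_{i\in S}E_i$. The free expansion of $h$ on $E$ is the matroid with rank function*
$$r(A)=\min_{S\subset N}\{h(S)+|A-E_S|\}.$$

Its independent sets are those with $|A\cap E_S|\le h(S)$ for all $S$. If $|E_i|\ge h(i)$ for all $i$, then $r(E_S)=h(S)$ (see Matúš (2007)).

**Theorem 1.** *For every free expansion of an integer point $h\in\Gamma^\circ$ there is $q_0$ such that this matroid has a p–representation of every order $q\ge q_0$.*

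We fix $h$ and $E$ until the end of section 8. Representations can be restricted, so we assume $|E_i|>h(i)$.

**Definition 3.** *A set $I\subset E_{N-S}$ is independent over $S$ if*
$$|I\cap E_R|\le h(R)-h(S),\qquad S\subset R\subset N. \tag{1}$$
*A link with top $T$ is a triple $c=(S,I,T)$, $S\subsetneq T$, $I\subset E_{T-S}$, for which (1) holds, with equality exactly at $R=S$ and $R=T$. We put $A_c=E_S\cup I$.*

The components of a link $c'$ are written $S',I',T'$. Every nonempty $T$ is a top: take $S=T-i$ and $I\subset E_i$ of size $h(T)-h(S)$.

**Lemma 1.**

*(i) If $S\subset T$ and $I\subset E_{T-S}$ is independent over $S$, there are links $(S_{j-1},I_j,S_j)$, $1\le j\le k$, with $S_0=S$, $S_k=T$ and $I\subset\bigcup I_j$.*

*(ii) $A_c\subset E_R$ if and only if $T\subset R$. Further, $A_c\subset A_{c'}$ if and only if $c=c'$ or $T\subset S'$.*

*(iii) An intersection of sets $A_c$ with a common top has the form $E_S\cup I$, where $S$ is the intersection of the first components and $I$ is independent over $S$.*

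Proof: (i) Enlarge $I$ to a maximal subset of $E_{T-S}$ independent over $S$, and call $R$ tight if equality holds in (1). Tight sets lie in $T$ by strict monotonicity, and form a chain by strict submodularity. Since $|I\cap E_i|\le h(i)<|E_i|$, maximality puts every $i\in T$ into a tight set. So the chain runs from $S$ to $T$. Its consecutive members, with the part of $I$ between them, are links.

(ii) Only the direct implications need a proof. If $A_c\subset E_R$, then $S\subset R$ and $h(T)-h(S)=|I|\le h(R\cap T)-h(S)$, whence $T\subset R$. If $A_c\subset A_{c'}$, then $S\subset S'$, because $I'$ contains no $E_i$. Thus
$$|I|\le|I\cap E_{T\cap S'}|+|I'\cap E_{T\cup S'}|\le h(T\cap S')-h(S)+h(T\cup S')-h(S')\le h(T)-h(S).$$
Equality holds everywhere, so $T$ and $S'$ are comparable. If $S'\subsetneq T$, the equalities give $S'=S$ and $T=T'$, and then $I=I'$.

(iii) Let at least two links be involved. If (1) fails, take a minimal $R\supsetneq S$ with $|I\cap E_R|\ge h(R)-h(S)$. Some $I''\subset I\cap E_R$ then makes $(S,I'',R)$ a link. By (ii), $R$ lies in every first component, a contradiction. □

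To prove Theorem 1 it suffices to find, for a $q$–element set $Q$, sets $C_S\subset Q^{E_S}$ such that $C_\emptyset$ is a point, $C_T$ projects into $C_S$ for $S\subset T$, and
$$\text{the projection } C_T\to C_S\times Q^I \text{ is bijective for every link } (S,I,T). \tag{2}$$
Indeed, then $|C_S|=q^{h(S)}$. If $Y$ is uniform on $C_N$, this gives $H(Y_A)\le r(A)\log q$. By Lemma 1 (i), $Y_I$ is uniform on $Q^I$ for every independent $I$, which gives the reverse inequality.

## 3 ERASURES AND MARGINALS

Let $J$ be a finite set, $|J|\le d\le m$, and let $X^1,\dots,X^m$ be independent systems indexed by $J$. Independently of them and of each other choose $d$–element sets $D_j\subset[m]$, $j\in J$, every $d$–element set having probability at least $\alpha>0$. The *view* of $j$ is
$$V_j=(D_j,(X^t_j)_{t\notin D_j}).$$
Then, for the nonempty $A\subset J$ in the order of size, draw a *label* $L_A$, possibly constant. Its conditional law may depend only on $V_A$ and on the labels $L_B$, $B\subsetneq A$. Let $Z_A=(V_A,(L_B)_{B\subset A})$, with support $\Delta_A$ and law $\rho_A$.

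Measures may be signed. Let $\mathcal U$ be a family of subsets of $J$ closed under intersections. Measures $\mu_A$ on $\Delta_A$, $A\in\mathcal U$, are *consistent* if $\mu_B$ is the marginal of $\mu_A$ whenever $B\subset A$. An *extension* is a measure on $\Delta_J$ with all these marginals.

**Lemma 2.** *There are a constant $M=M(d,m,\alpha)$ and linear maps $\mathrm{Ext}_0$, $\mathrm{Ext}_1$, each assigning an extension to every consistent family $\mu$, such that*

*(a) $\mathrm{Ext}_0$ is given by an integer matrix and $\|\mathrm{Ext}_0\,\mu\|_1\le M\max\|\mu_A\|_1$,*

*(b) if $|\mu_A|\le\varepsilon\rho_A$ for all $A\in\mathcal U$, then $|\mathrm{Ext}_1\,\mu|\le M\varepsilon\rho_J$.*

Proof: Taking marginals extends the family to all subsets of members of $\mathcal U$. The remaining sets can be added one by one in the order of size. So let $\mathcal U$ consist of all proper subsets of $J=[a]$, $a\ge1$.

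Let $\mathsf C_j$ be the free abelian group on the union of the sets $\Delta_B$, $|B|=j$. For $z\in\Delta_B$ let $\partial z$ be the alternating sum of the restrictions $z|_{B-b}$. A consistent family, taken with alternating signs, is a real cycle $\theta$ of degree $a-1$, and its extensions are the chains with boundary $\theta$. We construct a random homomorphism $\Psi:\mathsf C_{a-1}\to\mathsf C_a$ such that $\partial\Psi\theta=\theta$ for cycles and, for $|B|=a-1$,
$$\|\Psi z\|_1\le M'\quad(z\in\Delta_B),\qquad \sum_{z\in\Delta_B}\rho_B(z)\,\mathbf E|\Psi z|\le M'\rho_J, \tag{3}$$
where $M'=M'(d,m,\alpha)$. One realization of $\Psi$ gives (a), and $\mathbf E\Psi$ gives (b).

A *box* $x=(x_1,\dots,x_m)$ consists of nonempty finite sequences $x_t$ of points in the support of $X^t$. Its dimension is the sum of their lengths minus $m$. A point $z\in\Delta_B$ *fits* $x$ if, for $j\in B$ and $t\notin D_j$, all entries of $x_t$ have the $j$–th coordinate recorded in $z$. Let $\mathsf C_{k,j}$ be free on the fitting pairs $(x,z)$ with $\dim x=k$, $|B|=j$, and put $\mathsf C_{-1,j}=\mathsf C_j$. Let $\partial$ act on $z$. Let $\delta$ act on $x$ as the boundary of a product of ordered simplices; in dimension zero it forgets $x$. These two differentials commute. We contract each of them.

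For every $B$ and $z\in\Delta_B$ draw independently a word $y=y^z$ from the law of $(X^1,\dots,X^m)$ given the views of $z$. Put $Gz=(y,z)$ and
$$G(x,z)=\sum_t\big(((y_1),\dots,(y_{t-1}),(y_t,x_t),x_{t+1},\dots,x_m),\,z\big),$$
summing over those $t$ for which $x_1,\dots,x_{t-1}$ have length one. This is the standard contraction of a product of simplices to a vertex, so $\delta G+G\delta=1$.

For a box $x$ of dimension at most $d$, fix a $d$–element set containing all $t$ with $x_t$ of length above one. Let this set depend only on the lengths. Erasing it gives every $j$ a *base view* fitting $x$. For $z\in\Delta_B$ fitting $x$ and $B'\subset J-B$ define $z\vee B'\in\Delta_{B\cup B'}$ recursively, starting from $z\vee\emptyset=z$. It has the views of $z$ on $B$ and the base views on $B'$. Its proper restrictions are the points $z|_{B_1}\vee B_1'$. Its remaining label is drawn from the prescribed conditional law, independently for different triples $(x,z,B')$.

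For $B\ne J$ let $j=\min(J-B)$ and put
$$G'(x,z)=\sum_{P\subset[j-1]}(-1)^{j-1+|P|}\big(x,\ z|_{B-P}\vee(P\cup j)\big).$$
Without labels this is the tensor product contraction of a join of $a$ nonempty sets, and it satisfies $\partial G'+G'\partial=1$ for $|B|<a$. The identity persists with labels, because $\vee$ commutes with restrictions.

For $\theta\in\mathsf C_{a-1}$ put $u_0=G\theta$ and $u_k=G\partial u_{k-1}$, $1\le k<a$. Then put $w_a=0$ and $w_k=G'(u_k-\delta w_{k+1})$ for $k=a-1,\dots,0$. Define $\Psi\theta=\delta w_0$. If $\theta$ is a cycle, then $\delta u_0=\theta$ and $\delta u_k=\partial u_{k-1}$. By descending induction, $u_k-\delta w_{k+1}$ is a $\partial$–cycle and equals $\partial w_k$. Therefore $\partial\Psi\theta=\delta u_0=\theta$.

Each of the four operators expands a generator into boundedly many terms, indexed in a way that depends only on $B$ and on the lengths. This proves the first bound in (3).

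For the second bound, draw $z$ from $\rho_B$, condition on its sets $D_j$, and follow one term of $\Psi z$. The last box is a word whose $t$–th letter is taken from $y^{z|_{B_t}}$, with $B_t\subset B$ determined by the term. Different positions are independent, so this word has the law of $(X^1,\dots,X^m)$. The final views are views of this word with fixed erased sets. Given the words used, the labels have their prescribed conditional law at every stage. Indeed, restrictions preserve this law, and successive uses of $G'$ draw fresh labels, since they occur in different dimensions. Thus the law of the term is at most $\alpha^{-a}\rho_J$. □

By (a), the measures with zero marginals on $\mathcal U$ are spanned by integer vectors of $\ell^1$–norm at most $M+1$: subtract from each point mass the extension $\mathrm{Ext}_0$ of its marginals. We shall combine this with the rounding argument of Beck, Fiala (1981).

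**Lemma 3.** *Let an affine subspace of $\mathbb R^s$ contain an integer point, and let its direction space be spanned by integer vectors $u_i$ with $\|u_i\|_1\le M$. Then each of its points is within $\ell^\infty$–distance $M$ of one of its integer points.*

Proof: Write the point as an integer point of the subspace plus $\sum\lambda_iu_i$, $0\le\lambda_i\le1$. Call a coordinate heavy if the sum of $|u_i|$ at it, over the fractional $\lambda_i$, exceeds $M$. While some $\lambda_i$ is fractional, there are fewer heavy coordinates than fractional coefficients. So we can move these coefficients, keeping the heavy coordinates fixed, until one reaches 0 or 1. Repeat. A coordinate which is no longer heavy changes by at most $M$ in total. □

## 4 UNIFORM SYSTEMS

In this and the next section $p$ is a prime, $\mathbb F=GF(p)$, and logarithms have base $p$.

**Definition 4.** *A uniform system with an integer valued profile $g$, $g(\emptyset)=0$, consists of random variables $\zeta_S$, $S\subset N$, such that $\zeta_S$ is uniform on $p^{g(S)}$ points and is a function of $\zeta_T$ for $S\subset T$.*

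Independent uniform systems can be combined, and their profiles add. Every $r_L$ is a profile.

**Proposition 1.** *For $f\in\Gamma$ and $\varepsilon>0$ there are $\tau>0$ and a uniform system with $|g-\tau f|\le\varepsilon\tau$ having the following property. For every $R$ and $i\notin R$, some function $\eta_{i,R}$ of $\zeta_i$ is independent of $\zeta_R$ and uniform on a vector space over $\mathbb F$ of dimension at least $\tau(f(R\cup i)-f(R)-\varepsilon)$.*

Proof: By Chan, Yeung (2002) there is a system, all of whose subsystems are uniform on their supports, with entropy function within $\varepsilon\tau_0/2$ of $\tau_0f$ for some $\tau_0>0$. Let $(X_i)_{i\in N}$ consist of $L$ independent copies of it, and let $H$ be its entropy function.

Let $J$ consist of the elements $i\in N$ and of the pairs $(i,R)$, $i\notin R$. In both cases call $i$ the owner, and let $J_S$ be the set of indices with owner in $S$. For $u=(i,R)$ let $X_u$ be a function of $X_i$ with values in $\mathbb F^{a_u}$, where
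$$a_u=\max\{0,\lfloor H(R\cup i)-H(R)-\sqrt L\rfloor\}.$$
Choose these functions at random. The Chernoff bound and a union bound over $p^{O(L)}$ events give a choice for which the law of $X_u$, given any value of $X_R$, is uniform up to a factor $1+o(1)$ as $L\to\infty$.

Put $d=|J|$, fix $m\ge d$, and form the views of section 3 from $m$ copies of $(X_j)_{j\in J}$. Give the sets $D_j$ a fixed positive law whose denominators are powers of $p$. Put
$$\beta=d^2H(N)+\sqrt L,\qquad \beta_s=2^{(n+2)s}\beta,\qquad g(S)=\lceil mH(S)+\beta_{|S|}\rceil\quad(S\neq\emptyset).$$
Let $\lambda_u$ be the law of $V_u$ modified by making the recorded symbols exactly uniform. Call $u=(i,R)\in A$ *free* in $A$ if $A-u\subset J_R$.

By induction on $|A|$ we define the labels, constant unless $A$ is some $J_S$, and consistent probability measures $\mu_A=(1+o(1))\rho_A$. With $S$ the set of owners of $A$, we require that

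- $p^{g(S)}\mu_A$ is integer valued,
- $\mu_A=\mu_{A-u}\times\lambda_u$ whenever $u$ is free in $A$,
- $\mu_{J_S}$ is uniform on $p^{g(S)}$ points.

Suppose $u=(i,R)$ is free in $A$. Then $Z_A=(Z_{A-u},V_u)$ and $\rho_A=(1+o(1))\rho_{A-u}\times\lambda_u$. Define $\mu_A$ by the product formula. Since $u$ stays free in the subsets containing it, this is consistent and does not depend on the choice of $u$. Submodularity gives $g(S)-g(S-i)\ge ma_u+\beta-1$, which yields integrality for large $L$.

Suppose no index is free in $A$; this includes $A=J_S$. Leave $L_A$ constant for the moment. At most $d^2$ positions are erased, so the atoms of $V_{J_S}$ lie between $\alpha^dp^{-mH(S)}$ and $p^{-mH(S)+d^2H(N)}$. For $\emptyset\ne S'\subsetneq S$, the label of $J_{S'}$, defined below, is therefore conditionally uniform on at most $p^{\beta_{|S'|}+\beta}$ values. Hence the atoms of $\rho_A$ are at least $\alpha^dp^{-mH(S)-\beta_{|S|}/2}$, and $p^{g(S)}\min\rho_A\to\infty$.

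By Lemma 2, the family $p^{g(S)}\mu_B$, $B\subsetneq A$, has an integer extension. Applying (b) to $\mu_B-\rho_B$, it also has an extension of the form $(1+o(1))p^{g(S)}\rho_A$. Lemma 3 gives one extension with both properties, and we call it $p^{g(S)}\mu_A$. If $A=J_S$, let $L_A$ at the point $z$ be uniform on $p^{g(S)}\mu_A(z)$ values, and split the mass of $z$ evenly among them. The ratio $\mu_A/\rho_A$ does not change, and the induction is complete.

Under $\mu_J$ the variables $\zeta_S=Z_{J_S}$ form a uniform system with profile $g$. For $u=(i,R)$ let $\eta_{i,R}$ consist of the $(m-d)a_u$ symbols recorded in $V_u$. With $\tau=mL\tau_0$, the errors beyond the initial approximation are $O(H(N)+m\sqrt L)$, the constant depending only on $n$. It remains to start from $\varepsilon/2$ instead of $\varepsilon$, and to take first $m$ and then $L$ large. □

**Proposition 2.** *Let $f\in\Gamma^\circ$ be an integer point and let $U_i$, $i\in N$, be finite vector spaces over $\mathbb F$. For each $c$ in a finite set $\mathcal C$ let there be given $S_c\subsetneq N$, subspaces $U_{c,i}\subset U_i$ for $i\notin S_c$, and a linear map $\lambda_c$ on $\bigoplus U_i$ which maps $\bigoplus_iU_{c,i}$ onto its whole range. Assume*
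$$\sum_{i\in R-S_c}\dim U_{c,i}<f(R)-f(S_c),\qquad R\supsetneq S_c.$$
*Then for all large $\ell$ there are a uniform system with profile $\ell f$ and functions $\Phi_i$ of $\zeta_i$ with values in $U_i^\ell$ such that each $\lambda_c\Phi$ is uniform on $(\mathrm{range}\,\lambda_c)^\ell$ and independent of $\zeta_{S_c}$.*

Proof: Take $\vartheta>0$ so small that $f'=f-\vartheta\sum_Lr_L$ lies in $\Gamma$ and the assumed inequalities hold for $f'$ with their left sides multiplied by $1+\vartheta$. By Edmonds (1970), the vector $((1+\vartheta)\dim U_{c,i})_i$ is dominated by a convex combination of the vectors
$$(f'(R_i\cup i)-f'(R_i))_{i\notin S_c},$$
where $R_i$ consists of $S_c$ and of the predecessors of $i$ in some ordering of $N-S_c$.

Apply Proposition 1 to $f'$ with $\varepsilon$ much smaller than $\vartheta$. For a fixed ordering, the variables $\eta_{i,R_i}$ are jointly uniform and independent of $\zeta_{S_c}$. Take many copies of the system and, for each $c$, divide them among the orderings in the above proportions. We get an integer $a$ and a uniform system with profile $a(f'+O(\varepsilon))$. In it, for each $c$, some functions $\varphi_{c,i}(\zeta_i)\in U_{c,i}^a$ are jointly uniform and independent of $\zeta_{S_c}$. Put $\varphi_{c,i}=0$ for $i\in S_c$.

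Take independent copies $\zeta(x)$, $x\in[k+1]^{\mathcal C}$, and define
$$\Phi_i(x)=\sum_{c}\varphi_{c,i}\big(\zeta_i(x+1_c)\big),\qquad x\in[k]^{\mathcal C},$$
where $1_c$ is a unit vector. Fix $c$ and $j\in[k]$. Condition on all $\zeta_{S_c}(y)$ and on the whole copies with $y_c\le j$. This fixes $\Phi(x)$ for $x_c<j$. For $x_c=j$ it fixes every summand except the one indexed by $c$, and these summands make the values $\lambda_c\Phi(x)$ independent and uniform. So all $\lambda_c\Phi(x)$ are jointly uniform and independent of the $\zeta_{S_c}(y)$.

Use $\lceil\ell/(ak^{|\mathcal C|})\rceil$ copies of this construction and discard the surplus components of $\Phi$. The profile is $\ell(f'+O(\varepsilon+1/k))+O(1)$. For small $\varepsilon$ and large $k,\ell$, its difference from $\ell f$ has nonnegative integer coordinates in the basis $(r_L)$. Add independent systems with these profiles. □

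## 5 COLOURED SYSTEMS

Put $\nu(\emptyset)=0$ and $\nu(T)=1+\sum_{S\subsetneq T}\nu(S)$ for $T\ne\emptyset$. An object indexed by a link is *below* $R$ if the top of that link is contained in $R$.

**Definition 5.** *A coloured system with parameters $b,\gamma$ consists of variables $X_e$, $e\in E$, with values in a $b$–element set $B$, and of colours $\sigma_c$ indexed by the links $c=(S,I,T)$, such that*

(c1) *the colours are independent, and $\sigma_c$ is a function of $X_{A_c}$ uniform on $\gamma^{\nu(T)-\nu(S)}$ values;*

(c2) *given all colours, $X_{E_R}$ is uniform on a set of $b^{h(R)}\gamma^{-\nu(R)}$ points which depends only on the colours below $R$;*

(c3) *for each link, $X_I$ is uniform on $B^I$ and independent of $X_{E_S}$, and the law of $X_{A_c}$ given all colours depends only on $\sigma_c$ and on the colours below $S$.*

**Proposition 3.** *There is an integer $\kappa$ such that for every prime $p$ and all $\ell\ge\ell_0(p)$ a coloured system with $\gamma=p^\ell$ and $b=\gamma^\kappa$ exists.*

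Proof: For a link $c$ let
$$\mathcal D_c=\{A_{c'};\ T\subset T',\ A_c\not\subset A_{c'}\}\cup\{E_{N-i};\ i\in T\}.$$
No member of $\mathcal D_c$ contains $A_c$. Let $W'$ be the space of arrays $v=(v_{c,D})$, $D\in\mathcal D_c$, with $v_{c,D}\in\mathbb F^{\nu(T)-\nu(S)+1}$. Let $W$ be the subspace where $\sum_Dv_{c,D}=0$ for every $c$. For $\kappa\ge\dim W'$ let $\iota_e:W'\to\mathbb F^\kappa$ list the entries $v_{c,D}$ with $e\notin D$, padded by zeros, and put $\iota_A=(\iota_e)_{e\in A}$. We need two observations.

First, let $A$ be of the form $E_R$ or $A_{c'}$. If $A_c\subset A$, then $\iota_Av$ shows all entries $v_{c,D}$. Otherwise $A$ lies in some $D\in\mathcal D_c$, and $\iota_Av$ does not depend on that entry.

Second, if $v\in W$ and $\iota_{A_{c'}}v=0$, then $\iota_{E_{T'}}v=0$. Indeed, $v_{c,D}\ne0$ forces $D\supset A_{c'}$, so by Lemma 1 (ii) either $D\supset E_{T'}$ or $D=A_{c'}$. In the latter case $T\subset T'$, and no member of $\mathcal D_c$ contains $E_{T'}$. Then $v_{c,D}$ would be the only nonzero term of a zero sum.

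Let $w(R)=\dim\iota_{E_R}W$. By the second observation the space
$$V_c^0=\{\iota_Iv;\ v\in W,\ \iota_{E_S}v=0\}$$
has dimension $w(T)-w(S)$. Fix $D\in\mathcal D_c$ containing $E_S$, and let $[z]_c$ be the array with $z$ at $(c,D)$ and zeros elsewhere. By the first observation, $z\mapsto\iota_I[z]_c$ is injective modulo $V_c^0$. Let $V_c$ be the sum of its image and $V_c^0$.

The dimension of $W'$ does not depend on $p$. So we can choose $\kappa>\dim W'+\nu(N)$, the same for all $p$, such that $f=\kappa h-w-\nu\in\Gamma^\circ$. The quotient $(\mathbb F^\kappa)^I/V_c$ has dimension $f(T)-f(S)-1$.

Apply Proposition 2 with $U_i=(\mathbb F^\kappa)^{E_i}$, with $\lambda_c$ the projection onto this quotient, and with $\bigoplus_iU_{c,i}$ a coordinate subspace complementary to $V_c$. The assumed inequality is clear for $R\supset T$. For the other $R\supsetneq S$ its left side is at most
$$\kappa|I\cap E_R|\le\kappa(h(R)-h(S)-1)<f(R)-f(S).$$

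From now on replace all spaces by their $\ell$–th powers. For a fixed $\zeta_S$, every class of $\Phi_I$ modulo $V_c$ comes from exactly $p^\ell$ values of $\zeta_T$. Let the colours be uniform on sets of the required sizes, independent of each other and of $\zeta$. Since $|V_c/V_c^0|=p^\ell\gamma^{\nu(T)-\nu(S)}$, there is a function $z_c=z_c(\zeta_T,\sigma_c)$ such that, for each fixed $\zeta_S$,
$$(\zeta_T,\sigma_c)\ \mapsto\ \Phi_I+\iota_I[z_c]_c \pmod{V_c^0}\qquad\text{is a bijection onto all classes.} \tag{4}$$
With $v$ independent and uniform on $W$ put
$$X=\Phi+\iota_E\Big(v+\sum_c[z_c]_c\Big).$$

Let $A$ be as in the first observation. Given $\zeta$ and the colours, $X_A$ is uniform on a coset of $\iota_AW$, and the terms with $A_c\not\subset A$ do not affect this coset. This gives the assertions about dependence on colours in (c2) and (c3).

Now fix a link and condition on $\zeta_S$, on the colours below $S$ and on $X_{E_S}$. The pair $(\zeta_T,\sigma_c)$ remains uniform. Given this pair too, $X_I$ is uniform on the class in (4), shifted by a class determined by the first conditioning. So $X_I$ is uniform, which completes (c3), and it determines $(\zeta_T,\sigma_c)$.

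By induction, $X_{E_R}$ determines $\zeta_R$ and the colours below $R$, and $X_{A_c}$ determines $\sigma_c$. This proves (c1). Given the colours, $X_{E_R}$ is thus uniform on $p^{\ell f(R)}$ disjoint cosets of size $p^{\ell w(R)}$, which proves (c2). □

## 6 PACKETS

We turn to an arbitrary large $q$. Put $d=k_0=|E|$ and $k_j=(2^n+d+3)k_{j-1}$. Fix a large $m>k_n$ and distinct primes $p_1,\dots,p_m$, and let
$$\mathcal K_j=\{K;\ [k_{j-1}]\subset K\subset[m],\ |K|\le k_j\},\qquad 1\le j\le n.$$
Put $\beta=q^{1/(m+1)}$. Let $\gamma_t$ be the largest power of $p_t$ with $b_t=\gamma_t^\kappa\le\beta$. Let $X^t$ be a coloured system with parameters $b_t,\gamma_t$ and alphabet $B_t$. Write $\chi_t(T)$ for the number of joint values of its colours with top $T$.

Asymptotics refer to $q\to\infty$. They are uniform in the objects considered, and constants may depend on $m$. Call a quantity *moderate* if it is $O(\beta^C)$ with $C$ independent of $m$. The product $g=\gamma_1\cdots\gamma_m$ is of order $\beta^{m/\kappa}$. Only finitely many exponents $C$ occur below, and we choose $m$ so large that all the moderate quantities are $O(g^{1/10})$.

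For the $d$–element sets $D\subset[m]$, the numbers $\prod_{t\notin D}b_t$ have greatest common divisor one. So $q=\sum_Da_D\prod_{t\notin D}b_t$ with integers $a_D$. Multiples of $b_1\cdots b_m=o(q)$ can be moved between the summands, so we can make each summand $(1+o(1))q/\binom md$. Let $Q$ be the disjoint union
$$Q=\bigcup_D\ [a_D]\times\prod_{t\notin D}B_t .$$
Thus a symbol has a *type* $D$, a *number* in $[a_D]$, and coordinates for $t\notin D$. The $a_D$ are moderate.

A *$K$–trace* on $A\subset E$ gives each $e\in A$ a type $D_e\subset K$, a number, and coordinates for $t\in K-D_e$. For every $t\in K$ these coordinates must have positive joint probability under $X^t$.

**Definition 6.** *A $K$–packet over $S$ is given by a $K$–trace on $E_S$ and, for each $t\notin K$, by values of the colours of $X^t$ below $S$. It is the set of all points of $Q^{E_S}$ with this trace whose $t$–th coordinates, for each $t\notin K$, form a value of $X^t_{E_S}$ with these colours.*

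By (c2), its size is $P_S(K)=\prod_{t\notin K}b_t^{h(S)}\gamma_t^{-\nu(S)}$.

We build the sets $C_T$ satisfying (2) by induction on $|T|$. Each $C_T$, $T\ne\emptyset$, will be partitioned into packets called *bricks*. A brick is a $K$–packet for a maximal $K\in\mathcal K_{|T|}$, its *exposed set*. For $\emptyset\neq S\subset T$, it will project into a brick of $C_S$ whose exposed set is contained in $K$.

A *$K$–shell* $s$ over $T$ is a $K$–trace on $E_T$ together with a brick of $C_S$ for each $\emptyset\ne S\subsetneq T$. These bricks must have exposed sets $K_S\subset K$, contain points with the given trace, and project into each other. The shell induces $K$–shells $s_S$ over the smaller sets. A maximal member of $\mathcal K_{|T|}$ is *admissible* for $s$ if it contains all types and exposed sets of $s$. The choice of $k_j$ ensures that such sets exist. Let $\pi(s)$ be the reciprocal of their number.

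For an admissible $K_T\subset K$ let $\varphi(s,K_T)$ count the bricks of $C_T$ with exposed set $K_T$ which *fill* $s$, i.e. contain a point with its trace and project into its bricks.

Consider an experiment which draws the types independently and uniformly, and then draws the sets $K_S$, in the order of $|S|$, uniformly among the admissible ones. Let $\pi_0(s)$ be the probability of obtaining the types and exposed sets of $s$. Define
$$\rho(s)=\pi_0(s)\prod_{e\in E_T}a_{D_e}^{-1}\ \prod_{t\in K}\Pr(X^t\text{ agrees with the trace})\prod_{\emptyset\ne S\subsetneq T}\varphi(s_S,K_S)^{-1}.$$

The induction also maintains two estimates. Here $|K|\le k_n$, $s$ is a $K$–shell over $T$, $K_T\subset K$ is admissible, and $s^-$ is the $K_T$–shell obtained from $s$ by forgetting coordinates.

(r1) $\quad\varphi(s,K_T)\,P_T(K)=(1+o(1))\,q^{h(T)}\rho(s)\pi(s)$,

(r2) $\quad\varphi(s,K_T)=(1+o(1))\,\varphi(s^-,K_T)\prod_{t\in K-K_T}\chi_t(T)^{-1}$.

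In particular, all the numbers $\varphi$ are positive.

Fix $T\neq\emptyset$ and suppose that everything has been done for its proper subsets. Each value of $X^t_{E_T}$ has probability $b_t^{-h(T)}\gamma_t^{\nu(T)}\prod_{\emptyset\ne S\subset T}\chi_t(S)^{-1}$. Together with (r2) for the proper subsets, this gives
$$\frac{\rho(s)}{P_T(K)}=(1+o(1))\,\frac{\rho(s^-)}{P_T(K_T)}\prod_{t\in K-K_T}\chi_t(T)^{-1}.$$
So, besides (r2), it will suffice to prove (r1) for $K=K_T$.

## 7 MULTIPLICITIES

We first decide how many bricks to put on each shell. Write $\mathcal K=\mathcal K_{|T|}$. Let $\mathcal P$ be the family of all intersections of one or more sets $A_c$ with top $T$. For $F=E_S\cup I\in\mathcal P$, written as in Lemma 1 (iii), put $\Omega_F=C_S\times Q^I$. By Lemma 1 (i) and (2), the uniform probabilities $\upsilon_F$ on the sets $\Omega_F$ are consistent under projections.

For $y\in\Omega_F$ let $K(y)$ be the union of the exposed set of its brick and of its types on $I$; there is no brick if $S=\emptyset$. For $K\supset K(y)$, the *$K$–cell* of $y$ consists of the points with the same brick and the same $K$–trace.

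By Lemma 1 (i) and (c3), $X^t_I$ is uniform and independent of $X^t_{E_S}$. So the cell is a product, over $t\notin K$, of the supports $\mathcal X_t$ of $X^t_F$ given the colours below $S$. These conditional laws are uniform, and $|\mathcal X_t|$ is a power of $p_t$.

If $F$ is an intersection of at least two sets $A_c$, then (c3), applied to each of them, shows that the law of $X_F^t$ given all colours depends only on those below $S$. Hence, for $F'\subset F$ in $\mathcal P$, the uniform law on a $K$–cell of $\Omega_F$ projects to the uniform law on a $K$–cell of $\Omega_{F'}$.

Every $K$–shell over $T$ determines a $K$–cell in each $\Omega_F$. The *shadow* of a measure on $K$–shells is the consistent family obtained by spreading the mass of each shell evenly over these cells.

Let $\omega$ be a $K$–cell, $K\in\mathcal K$, and sum $\rho(s)$ over the shells determining it. Summation over the bricks for sets not contained in $S$, from the largest set downwards, cancels their factors $\varphi^{-1}$. The numbers and coordinates outside $F$ sum out as well. By (r1) for $S$ and the choice of the $a_D$, the sum lies between two positive constant multiples of $\upsilon_F(\omega)$. For maximal $K$ the same computation gives
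$$\sum_{s\to\omega}\rho(s)\pi(s)=(\theta_K+o(1))\,\upsilon_F(\omega). \tag{5}$$
Here $\theta_K$ is the conditional probability, in the experiment, that $K_T=K$, given the types on $F$ and the exposed sets for the subsets of $S$. These probabilities are bounded away from zero and sum to one over the maximal $K\supset K(y)$, where $y\in\omega$.

For a subring $\mathsf R\subset\mathbb R$ let $\Lambda_K(F)$ consist of the $\mathsf R$–valued measures on $\Omega_F$ which are constant on $K$–cells and vanish outside them.

**Lemma 4.** *Let $\emptyset\ne\mathcal K'\subset\mathcal K$, and let $p_t$ be invertible in $\mathsf R$ for all $t\notin\bigcap\mathcal K'$. Let $\mathcal P'$ be a down–set of $\mathcal P$. Every consistent family*
$$\mu_F\in\sum_{K\in\mathcal K'}\Lambda_K(F),\qquad F\in\mathcal P',$$
*is a sum of shadows of $\mathsf R$–valued measures $\mu^K$ on $K$–shells, $K\in\mathcal K'$. If $\mathsf R=\mathbb R$ and $|\mu_F|\le\varepsilon\upsilon_F$, one can have $|\mu^K|\le O(\varepsilon)\rho$.*

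Proof: Suppose first $\mathcal K'=\{K\}$. Use section 3 with $J=E_T$, the systems $X^t$, $t\in K$, and uniform types within $K$. The label of an element is its number, drawn uniformly. For $\emptyset\ne S\subsetneq T$ the label of $E_S$ is a brick. To draw it, choose uniformly an admissible subset of $K$, and then uniformly a filling brick with this exposed set. This is possible because $K\supset[k_{|S|}]$ and $\varphi>0$.

Now $\Delta_J$ is the set of $K$–shells and $\Delta_F$ is the set of $K$–cells. The laws $\rho_J$ and $\rho_F$ agree with $\rho$ and $\upsilon_F$ up to constant factors. The sizes of $K$–cells are invertible in $\mathsf R$. So the assertion follows from Lemma 2.

We continue by induction on $|\mathcal K'|$. Choose a base point in every set $\mathcal X_t$. If $K(y)\subset K$, let $\Theta_K\mu(y)$ be the value of $\mu$ at $y$ with its coordinates outside $K$ replaced by the base points; otherwise let it be zero. The operator $\Theta_K$ does not increase the maximum norm, fixes $\Lambda_K$, and maps $\Lambda_{K'}$ into $\Lambda_{K\cap K'}\subset\Lambda_K\cap\Lambda_{K'}$.

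Fix $K\in\mathcal K'$, let $K'$ run over the other members, and put $\Lambda'=\sum\Lambda_{K'}$. Applying $\Theta_K$ shows
$$\Lambda_K\cap\Lambda'=\sum_{K'}\Lambda_{K\cap K'}. \tag{6}$$
We construct, in the order of inclusion, consistent $\psi_F\in\Lambda_K(F)$ with $\mu_F-\psi_F\in\Lambda'(F)$. The candidate $\Theta_K\mu_F$ satisfies both membership conditions. The differences between the earlier $\psi_{F'}$, $F'\subsetneq F$, and its marginals form a consistent family with values in (6). By induction this family is a sum of shadows of measures on $(K\cap K')$–shells. Add their shadows on $\Omega_F$ to the candidate to get $\psi_F$.

Finally apply the first case to $\psi$ and the induction hypothesis to $\mu-\psi$. The number of steps is bounded, so the estimates lose only constant factors. □

**Proposition 4.** *There are positive integers $x_K(s)$, for maximal $K\in\mathcal K$ and $K$–shells $s$ over $T$, such that the shadows of the measures $P_T(K)x_K$ sum to $(q^{h(T)}\upsilon_F)_{F\in\mathcal P}$ and*
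$$x_K(s)=(1+o(1))\,q^{h(T)}\rho(s)\pi(s)/P_T(K). \tag{7}$$
*Moreover, $g/x_K(s)$ is moderate.*

Proof: The condition on shadows is a system of linear equations, and we apply Lemma 3 to it. Its right side has values in the sum of the $\Lambda_K$ with $K$ maximal. By (5), the main term of (7) solves it with relative error $o(1)$. Lemma 4 corrects this error, so there is a real solution satisfying (7).

*An integer solution.* Fix $t\in[m]$. Let $\mathsf R$ be generated by the inverses of the primes $p_{t'}$, $t'\neq t$, and let $\mathcal K'$ consist of the maximal sets containing $t$. Every $K(y)$ lies in such a set. So Lemma 4 applies to the integer valued family $q^{h(T)}\upsilon_F$. The numbers $P_T(K)$, $K\in\mathcal K'$, are invertible in $\mathsf R$, and we obtain a solution over $\mathsf R$. The $m$ solutions obtained in this way have common denominators whose greatest common divisor is one. By Bézout's identity, some affine combination of them is integral.

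*The homogeneous solutions.* There are two evident kinds. The first kind involves one set $K$ and has zero shadow. By the remark after Lemma 2, these solutions are spanned by integer vectors of bounded $\ell^1$–norm.

For the second kind take maximal $K\ne K'$ and a $(K\cap K')$–shell. Put
$$x_K=\prod_{t\in K'-K}\chi_t(T),\qquad x_{K'}=-\prod_{t\in K-K'}\chi_t(T)$$
on all $K$–shells and all $K'$–shells extending it, and zero elsewhere. The two shadows are uniform on the same $(K\cap K')$–cells and have opposite total masses. The $\ell^1$–norm is moderate.

These two kinds span all homogeneous solutions. Indeed, let $K$ be one of the sets involved in such a solution. By (6) and Lemma 4, the shadow of its $K$–part is a sum of shadows of measures on $(K\cap K')$–shells, where $K'$ runs over the other sets involved. Subtracting solutions of the second kind makes this shadow zero. The $K$–part is then of the first kind, and we continue with the remaining sets.

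Lemma 3 now gives an integer solution at moderate distance from the real one.

*The size.* Up to moderate factors, $q^{h(S)}/P_S(K)$ equals $g^{\nu(S)}$. By (r1), this also bounds $\varphi(s_S,K_S)$ from above. The other factors of $\rho(s)\pi(s)$ have moderate reciprocals. Since $\nu(T)-\sum_{S\subsetneq T}\nu(S)=1$, the right side of (7) is at least $g$ divided by a moderate quantity. So the rounding preserves (7). □

## 8 TILING

Put $x_K(s)$ *tokens* on each shell $s$. A token becomes a $K$–packet over $T$ once it receives, for each $t\notin K$, the colours with top $T$. The other colours are supplied by the bricks of $s$.

Let $c=(S,I,T)$ be a link and $F=A_c$. The colour $\sigma_c$ divides each $\mathcal X_t$ into $\gamma_t^{\nu(T)-\nu(S)}$ equal parts. A *piece* of a $K$–cell is obtained by prescribing this colour for all $t\notin K$. By (c2) and (c3), the packet projects onto the piece given by its colours for $c$, whatever its colours for the other links with top $T$ are. Both sets have size $P_T(K)$, so the projection is bijective. The links can therefore be treated separately.

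**Lemma 5.** *The set $\Omega_F$ has a partition into pieces of $K$–cells, $K\in\mathcal K$ maximal, in which every $K$–cell supplies as many pieces as there are tokens on the $K$–shells determining it. For every $K^+\supset K$ with $|K^+|\le k_n$, the colours of these pieces at the positions $K^+-K$ are equidistributed up to a factor $1+o(1)$.*

Proof: Work within one $K^0$–cell $\mathcal X=\prod_{t\notin K^0}\mathcal X_t$, where $K^0=K(y)$ for its points. Let $K$ run over the maximal sets containing $K^0$. Put
$$G_L=\prod_{t\in L-K^0}\gamma_t^{\nu(T)-\nu(S)},\qquad G=G_{[m]}.$$
Then $g/G$ is moderate. For $y\in\mathcal X$ let $f_K(y)$ be $G_K$ times the number of tokens belonging to the $K$–cell of $y$. Proposition 4 and (5) give
$$\sum_Kf_K=G,\qquad f_K=(\theta_K+o(1))G,$$
with $\theta_K$ constant on $\mathcal X$.

We claim that $f_K$ is a constant plus $\sum_{K'}f_{K,K'}$, where $f_{K,K'}=-f_{K',K}=o(G)$ depends only on the coordinates in $K\cap K'$ and is divisible by $G_{K\cup K'}$.

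To see this, expand $f_K=\sum_{L\subset K-K^0}f_K^L$. Here $f_K^L$ is the mixed difference between $y$ and the base point in the coordinates of $L$, the other coordinates being at the base point. Fix $L\ne\emptyset$ and the coordinates in $L$. The numbers $f_K^L$, $K\supset L$, are $o(G)$, are divisible by $G_K$, and sum to zero.

Any one of these numbers is thus also divisible by the greatest common divisor of the other $G_{K'}$. By distributivity of gcd and lcm, it is an integer combination of the numbers $G_{K\cup K'}$. Reducing modulo one of them, we can make all coefficients but one moderate, so all terms are $o(G)$. Transfer each term to its $K'$ and repeat with the remaining sets. Summing the transfers over $L$ proves the claim.

Let a *pattern* $\tau$ be a map from $\mathcal X$ to the sets $K$ of one of two forms. Either it is constantly $K$, and we put $L_\tau=K$. Or it has values in a pair $K,K'$ and depends only on the coordinates in $K\cap K'$, and we put $L_\tau=K\cup K'$.

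For each unordered pair let $M=\max|f_{K,K'}|$. Decomposition into level sets expresses the two functions $M\pm f_{K,K'}$ by patterns of the second form. What remains of each $f_K$ is a positive constant divisible by $G_K$. Hence there are moderately many patterns and integers $m_\tau\ge0$ with
$$f_K(y)=\sum_{\tau:\ \tau(y)=K}m_\tau G_{L_\tau},\qquad \sum_\tau m_\tau G_{L_\tau}=G.$$

Join each of the $G$ colour vectors $u=(u_t)_{t\notin K^0}$ to each *slot* $(\tau,u|_{L_\tau-K^0})$ by an edge of weight $m_\tau G_{L_\tau}/G$. The weights sum to one at $u$ and to $m_\tau$ at a slot.

We use the dependent rounding theorem of Gandhi et al. (2006). It says that a bipartite graph with edge weights in $[0,1]$ and integer weighted degrees has a random subgraph with exactly these degrees, in which every edge appears with probability equal to its weight, and edges at a common vertex are negatively correlated. This assigns a pattern to every $u$.

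Put each $y\in\mathcal X$ into its piece for $K=\tau(y)$, where $\tau$ is the pattern assigned to the colour vector of $y$. Both this vector and $\tau(y)$ are constant on that piece, so we get a partition. The $K$–cell of $y$ supplies
$$\sum_{\tau(y)=K}m_\tau G_{L_\tau}/G_K=f_K(y)/G_K$$
pieces, as required.

The number of these pieces with prescribed colours on $K^+-K$ has mean $f_K(y)/G_{K^+}$, which is at least $G$ divided by a moderate quantity. It is a sum of moderately many counts of edges at single slots, each of variance at most $G$. Only moderately many such numbers have to be controlled. By Chebyshev's inequality there is an outcome in which all their deviations are at most a moderate multiple of $\sqrt G$. This is negligible compared with the means. □

Proof of Theorem 1: For each link with top $T$ take the partition of Lemma 5. In each $K$–cell match the tokens with the pieces by a uniformly random bijection, all these choices being independent. Every token thereby receives its colours and becomes a packet. Let $C_T$ be the union of these packets, and take them as its bricks.

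For each link, the bricks project bijectively onto the members of a partition of $C_S\times Q^I$. So they are disjoint and (2) holds. They project into the bricks of their shells, and (7) is (r1) for $K=K_T$.

For (r2), note that a brick made from a token of $s^-$ fills $s$ exactly if its colours with top $T$, at the positions $K-K_T$, are those of the trace of $s$. Reveal the bijections link by link. At each step the number of tokens which still have the right colours is hypergeometric. By Lemma 5 the expected proportion is the correct one up to a factor $1+o(1)$, and by Proposition 4 the means exceed $g^{1/2}$.

By the Chernoff bound for hypergeometric variables, a relative deviation above $g^{-1/8}$ has probability at most $2\exp(-g^{1/4}/3)$. There are $q^{O(1)}$ events, and $g$ is at least a positive power of $q$. So some choice of the bijections satisfies (r2) everywhere.

This completes the induction on $T$, and the theorem follows from (2). □

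## 9 CONSEQUENCES AND REMARKS

Let $\mathbf M$ be the class of matroids which have p–representations of all sufficiently large orders.

**Theorem 2.** *For every $N$, the positive multiples of the functions $S\mapsto r(E_S)$, where $(E,r)\in\mathbf M$ and $(E_i)_{i\in N}$ is a partition of $E$, form a dense subset of $\Gamma$.*

Proof: These functions lie in $\Gamma$. By Theorem 1 they include all integer points of $\Gamma^\circ$, and the rays through these points are dense in $\Gamma$. □

So a homogeneous linear inequality holds for all groupings of matroids in $\mathbf M$ exactly if it holds for all entropy functions. Below we write
$$\triangle(i,j|K)=h(i\cup K)+h(j\cup K)-h(i\cup j\cup K)-h(K).$$

**Theorem 3.** *Some matroid in $\mathbf M$ is not linear, nor multilinear, over any field. In particular, for all sufficiently large primes $q$, a p–representation of order $q$ does not imply linear representability.*

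Proof: Let $\xi_3,\xi_4$ be independent fair bits, and let $\xi_1,\xi_2$ be their minimum and maximum. The inequality
$$\triangle(1,2|\emptyset)\le\triangle(1,2|3)+\triangle(1,2|4)+\triangle(3,4|\emptyset)$$
fails for their entropy function, since the right side is zero and the left side is positive. By Theorem 2 it fails for a grouping of some matroid in $\mathbf M$. But it holds for all arrangements of subspaces (Ingleton (1971)). □

**Theorem 4.** *Some matroid in $\mathbf M$ has a dual whose rank function is not a limit of entropy functions. In particular, this dual has no p–representation.*

Proof: Entropy functions of five variables satisfy
$$\triangle(2,3|\emptyset)\le\triangle(1,2|3)+\triangle(2,3|1)+\triangle(1,3|2)+\triangle(2,3|4)+\triangle(2,3|5)+\triangle(4,5|\emptyset)$$
(Makarychev et al. (2002)). There is an entropy function $f$ such that $S\mapsto f(N-S)$ violates this inequality (Kaced (2018), Csirmaz (2021)). By Theorem 2 we may replace $f$ by a grouping of some $(E,r)\in\mathbf M$. The dual rank of $E_S$ is $|E_S|+r(E_{N-S})-r(E)$. Its first and last terms cancel in every $\triangle$, so the grouped dual violates the inequality. □

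The assumption $h\in\Gamma^\circ$ in Theorem 1 cannot be weakened to $h\in\Gamma$. Every matroid is a free expansion of its own rank function, and the Fano matroid has p–representations only of orders which are powers of two (Matúš (1999)).

We have not estimated $q_0$, and our proof does not locate the least prime order at which a nonlinear matroid appears. By the results quoted in section 1, that prime exceeds five.
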